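\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath, amssymb, amsthm, booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\DeclareMathOperator{\OPD}{OPD}
\DeclareMathOperator{\inv}{inv}
\newcommand{\eqd}{\overset{D}{=}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title[Conditional concordance ordering and ordinal patterns]{The exact consequences of conditional concordance ordering for ordinal patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Silbernagel and Schnurr proposed two conditional versions of concordance ordering and stated that each of them makes ordinal pattern dependence increase. This holds only for the first version and patterns of order two. For every order, we determine what the two versions do imply: the attainable pairs of joint pattern distributions form, up to boundary points, an explicit polytope. The same is true for stationary time series. This gives a necessary and sufficient criterion for a pattern statistic to be monotone. Under the first version, the monotone permutation invariant statistics of order three are generated by eight explicit ones, and Spearman's distance is the only sum over rank displacements that is monotone for all orders. Under the second version, no nontrivial continuous measure of dependence based on ordinal patterns is monotone.
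\end{abstract}
\maketitle

\section{Introduction}

An ordinal pattern records the ranks of a few consecutive observations. Bandt and Pompe \cite{BP} made these patterns a tool of time series analysis, and Schnurr \cite{S} used them to compare two series: ordinal pattern dependence measures how often both show the same pattern. Schnurr and Dehling \cite{SD} proved limit theorems for it. They also introduced weighted versions, which give credit to patterns that are close, for instance in the $\ell^1$-distance.

One expects such a quantity to grow when the two series become more concordant, and this is the fifth axiom of Grothe et al.\ \cite{GSS}. For independent observations, the corresponding property of Kendall's tau and Spearman's rho is classical (cf.\ Tchen \cite{T}). For ordinal pattern dependence it was claimed by Betken et al.\ \cite{BDNS} and disproved by Silbernagel and Schnurr \cite{SS}. The main theorem of the latter article \cite[Theorem 4.1]{SS} asserts monotonicity under either of two assumptions, (a) and (b), on conditional distributions. We know of no later published result on these assumptions.

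In Section \ref{sec:counter} we show that, of this theorem, only part (a) for order two is valid. It therefore cannot be strengthened as it stands, and we ask for the strongest conclusion that its assumptions allow. Theorem \ref{thm:main} in Section \ref{sec:main} gives the answer for both assumptions and all orders. It reduces each assumption to finitely many linear inequalities between pattern probabilities and shows that nothing is lost in this reduction. In Section \ref{sec:appl} we use it to classify monotone statistics.

The easier half of Theorem \ref{thm:main} uses disintegration as in \cite{BDNS, SS}. The converse uses random increasing sequences due to Jakobsen (see \cite{JSC}). Random monotone maps serve a similar purpose, namely to hide everything except the order, in \cite{DKL}. For a single map or permutation, and without any ordering of distributions, polytopes of pattern frequencies appear in \cite{ABLLP, BoP}.

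\section{Preliminaries}

Fix $d\ge2$ and let $J=\{1,\dots,d\}$. The \emph{ordinal pattern} $\Pi(x)\in S_d$ of $x\in\mathbb R^d$ is its vector of ranks, where of two equal entries the earlier one gets the smaller rank. For $\pi\in S_d$ and $I\subset J$, the pattern of the subvector $\pi_I$ is denoted by $\pi|_I$. We identify a pair $(x,y)$ with the vector $z$ of points $z_j=(x_j,y_j)$ and put
\[
\Pi(z)=(\Pi(x),\Pi(y))\in\Sigma:=S_d\times S_d .
\]
Throughout, $Z=(X,Y)$ and $Z^*=(X^*,Y^*)$ are defined on one probability space, and $P$, $P^*$ are the laws of $\Pi(Z)$, $\Pi(Z^*)$. We write $P(f)$ for $\int f\,dP$, and $\|\cdot\|$ for the $\ell^1$-norm of a signed measure on a finite set.

Let $P^\perp$ be the product of the two margins of $P$. For $\ell:\Sigma\to[0,\infty[$ with $P^\perp(\ell)>0$ put
\[
\OPD^\ell(X,Y)=1-P(\ell)/P^\perp(\ell).
\]
The choice $\ell=1_{\{\pi\ne\sigma\}}$ gives the \emph{ordinal pattern dependence} $\OPD_d$. Other choices give weighted versions in the spirit of \cite{SD}. If $X\eqd X^*$ and $Y\eqd Y^*$, then $\OPD^\ell(X,Y)\le\OPD^\ell(X^*,Y^*)$ is equivalent to $P^*(\ell)\le P(\ell)$.

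A function on $\Sigma$ is \emph{invariant} if it is unchanged when the time points are permuted simultaneously in both patterns. This is the second axiom of \cite{GSS}. Equivalently, the function depends only on $\tau=\sigma\circ\pi^{-1}$, the list of the $y$-ranks in the order of increasing $x$.

A \emph{lower orthant} is a product of intervals that are unbounded below. An \emph{upper orthant} is defined analogously. The concordance ordering $Z\preccurlyeq_C Z^*$ means that $\Pr(Z\in O)\le\Pr(Z^*\in O)$ for all orthants $O$ of either kind. For $S\subset J$, let $z[S]$ be the vector with entries $z_j^*$ for $j\in S$ and $z_j$ for $j\notin S$. Thus $z[\emptyset]=z$ and $z[J]=z^*$.

\begin{definition}
The \emph{steps} of condition (a) are the pairs $(\emptyset,S)$ and $(S,J)$ with $\emptyset\ne S\subsetneq J$. The steps of condition (b) are the pairs $(\emptyset,S)$ with $\emptyset\ne S\subset J$. For a step $(R,S)$ we always write
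\[
T=S\setminus R,\qquad I=J\setminus T,
\]
so that $Z[R]_I=Z[S]_I$. The pair $(Z,Z^*)$ \emph{satisfies} the condition if $X\eqd X^*$, $Y\eqd Y^*$ and
\begin{equation}\label{eq:cond}
\Pr(Z[R]_I\in C,\ Z_T\in O)\le\Pr(Z[R]_I\in C,\ Z_T^*\in O)
\end{equation}
for all its steps, all Borel sets $C$ and all orthants $O$.
\end{definition}

These are the assumptions (a) and (b) of \cite[Theorem 4.1]{SS} in integrated form. Indeed, consider first closed orthants with rational corners and then take monotone limits. This shows that \eqref{eq:cond} holds if and only if the conditional laws of $Z_T$ and $Z_T^*$ given $Z[R]_I$ are almost surely concordance ordered.

Taking for $C$ an orthant in the steps $(\emptyset,S)$ and $(S,J)$, we see that (a) implies $Z\preccurlyeq_C Z^*$. Hence (a) implies (b). The following facts are now immediate from \eqref{eq:cond}.
\begin{itemize}
\item[(F1)] Each condition is preserved by mixtures of the law of $(Z,Z^*)$. It is also preserved by translating, by permuting the time points and by appending constant points, if the same is done to $Z$ and to $Z^*$.
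\item[(F2)] If $Z_1,\dots,Z_d,Z_1^*,\dots,Z_d^*$ are independent and $Z_j\preccurlyeq_C Z_j^*$ for all $j$, then (a) holds.
\item[(F3)] If $Z_1,\dots,Z_d,Z^*$ are independent, $X\eqd X^*$, $Y\eqd Y^*$ and $Z\preccurlyeq_C Z^*$, then (b) holds.
\end{itemize}

\section{Two Counterexamples}\label{sec:counter}

The first example shows that (b) does not make $\OPD_d$ increase, whatever the order.

\begin{example}
Let all $X_t,Y_t,W_t$ be independent and uniform on $[0,1]$, and put $Z_t^*=(W_t,W_{t+1})$. Since $\min(p,q)\ge pq$ on $[0,1]^2$, we have $Z\preccurlyeq_C Z^*$, and (b) holds by (F3). The patterns of $X^*$ and $Y^*$ coincide exactly when $W_1,\dots,W_{d+1}$ is monotone. This has probability $2/(d+1)!<1/d!$. Hence $\OPD_d(X^*,Y^*)<0=\OPD_d(X,Y)$.
\end{example}

For $d\ge3$, condition (a) is not sufficient either. In fact, every strict increase of concordance at one time point can lower $\OPD_d$.

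\begin{example}\label{ex:a}
Let $Z_1\preccurlyeq_C Z_1^*$ be independent, with continuous margins and different laws. Then there are $s,t$ with
\[
\Pr(X_1<s,\ Y_1>t)>\Pr(X_1^*<s,\ Y_1^*>t).
\]
Put $Z_2=Z_2^*=(-c,t)$, $Z_3=Z_3^*=(s,c)$ and $Z_j=Z_j^*=(c+j,c+j)$ for $j\ge4$. By (F2), condition (a) holds. As $c\to\infty$, the two probabilities of coincident patterns tend to the two sides of the display. Thus $\OPD_d(X,Y)>\OPD_d(X^*,Y^*)$ for large $c$.
\end{example}

By Theorem \ref{thm:main}(iv) below, there are also counterexamples to (a) among stationary time series with densities. The proof in \cite{SS} treats a conditional survival function, evaluated at the conditioning point, as a limit of sums of indicators of upper orthants. This is not justified. The step is not used for (a) with $d=2$.

\section{The exact result under conditional assumptions}\label{sec:main}

Fix one of the conditions (a) and (b). Under (a), we call two sets $A,B\subset J$ \emph{linked} if they intersect. Under (b), we call them linked if both are nonempty.

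Let $T\subset J$ and $I=J\setminus T$. A \emph{$T$-orthant event} is a set
\[
\bigl\{(\pi,\sigma)\in\Sigma:\ \pi|_I=\alpha,\ \sigma|_I=\beta,\ \ \pi_j<\pi_{s(j)}\ (j\in A),\ \ \sigma_j<\sigma_{t(j)}\ (j\in B)\bigr\},
\]
or a set of this form with all inequalities reversed. Here $\alpha,\beta$ are patterns on $I$, $A,B\subset T$, and $s:A\to I$, $t:B\to I$ are arbitrary maps. For $T=J$ the only such event is $\Sigma$. A function on $\Sigma$ is \emph{$T$-neutral} if it depends only on $(\pi|_{I\cup A},\sigma|_{I\cup B})$ for some unlinked $A,B\subset T$. Let $\cC_T$ be the convex cone generated by the indicators of the $T$-orthant events and by the $T$-neutral functions. This cone is finitely generated.

The \emph{long pattern} of $(z,z^*)$ is
\[
\omega=\bigl(\Pi(x_1,x_1^*,\dots,x_d,x_d^*),\ \Pi(y_1,y_1^*,\dots,y_d,y_d^*)\bigr)\in\Omega:=S_{2d}\times S_{2d}.
\]
It determines $\omega[S]:=\Pi(z[S])$ for every $S$, also in the presence of ties. For a measure $Q$ on $\Omega$, let $Q[S]$ be its image under $\omega\mapsto\omega[S]$. A law $Q$ is \emph{admissible} if
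\[
Q[R](f)\le Q[S](f)\qquad\text{for all steps $(R,S)$ and all }f\in\cC_{S\setminus R}.
\]
It is \emph{balanced} if the restrictions of $\omega$ to the first $d-1$ and to the last $d-1$ time points have the same law. We define the polytopes
\begin{align*}
\cP&=\{(Q[\emptyset],Q[J]): Q\text{ admissible}\},\\
\cP^{\rm st}&=\{(Q[\emptyset],Q[J]): Q\text{ admissible and balanced}\}.
\end{align*}
We call $(Z,Z^*)$ \emph{stationary} if it consists of $d$ consecutive terms of a stationary process $(Z_t,Z_t^*)_{t\in\mathbb N}$.

\begin{theorem}\label{thm:main}
Let $d\ge2$, and fix condition (a) or (b).
\begin{enumerate}
\item[(i)] If $(Z,Z^*)$ satisfies the condition, then $(P,P^*)\in\cP$. Conversely, every point of the relative interior of $\cP$ arises from such a pair, in which $Z$ and $Z^*$ are bounded and each has a density.
\item[(ii)] The same holds for stationary pairs, with $\cP^{\rm st}$ in place of $\cP$. In the converse, the process can be chosen mixing.
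\item[(iii)] Let $v,w:\Sigma\to\mathbb R$. The condition implies $P(v)\le P^*(w)$ if and only if there are $f_{R,S}\in\cC_{S\setminus R}$, one for each step, such that
\begin{equation}\label{eq:cert}
w(\omega[J])-v(\omega[\emptyset])\ \ge\ \sum_{(R,S)}\bigl(f_{R,S}(\omega[S])-f_{R,S}(\omega[R])\bigr)\qquad\text{for all }\omega\in\Omega.
\end{equation}
\item[(iv)] If $v,w$ are invariant and \eqref{eq:cert} has no solution, then $P(v)>P^*(w)$ for a stationary pair as in (ii).
\end{enumerate}
\end{theorem}

With $v=w=-\ell$, part (iii) characterizes the monotone versions $\OPD^\ell$. Moreover, every comparison in (iii) remains true under the weaker assumption that the law of the long pattern is admissible. The theorem does not say which boundary points of the polytopes are attained. This is immaterial for non-strict inequalities between continuous functions of $(P,P^*)$.

The proof needs three lemmas. The first one identifies equalities hidden in \eqref{eq:cond}.

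\begin{lemma}\label{lem:eq}
If $(Z,Z^*)$ satisfies the condition, then
\begin{equation}\label{eq:eq}
(Z[R]_I,X_A,Y_B)\eqd(Z[R]_I,X_A^*,Y_B^*)
\end{equation}
for every step and all unlinked $A,B\subset T$. Conversely, the identities \eqref{eq:eq} imply $X\eqd X^*$ and $Y\eqd Y^*$.
\end{lemma}

\begin{proof}
Suppose first that $(X_A,Y_B)\eqd(X_A^*,Y_B^*)$, and let $O$ restrict only these coordinates. The inequalities \eqref{eq:cond} for $C$ and for its complement add up to an equality. So both are equalities, which gives \eqref{eq:eq}. This settles all cases in which $A$ or $B$ is empty.

It remains to consider (a) with $A,B$ disjoint and nonempty. The settled case, applied to the steps $(\emptyset,B)$ and $(J\setminus A,J)$, gives $(X_A,Y_B)\eqd(X_A,Y_B^*)\eqd(X_A^*,Y_B^*)$. Hence the first argument applies again.

For the converse, take $(A,B)=(T,\emptyset)$ or $(\emptyset,T)$ along steps that lead from $\emptyset$ to $J$.
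\end{proof}

The second lemma is due to Jakobsen and is stated in \cite[Theorem 10]{JSC}.

\begin{lemma}\label{lem:hide}
For all $n\in\mathbb N$ and $\eps>0$ there are $N\in\mathbb N$ and random integers $1\le U_1<\dots<U_n\le N$ such that the laws of any two subsequences of equal length differ by at most $\eps$ in $\|\cdot\|$.
\end{lemma}

The third lemma turns approximate identities between marginals into exact ones. Since $N$ in Lemma \ref{lem:hide} is very large, it is essential that the constant does not depend on the state space. For finite sets $G,K$ and a signed measure $\gamma$ on $G^K$, let $\gamma_L$ be the marginal on $G^L$. A bijection $\phi:L\to L'$ acts on measures by relabelling the coordinates.

\begin{lemma}\label{lem:fix}
Let $\cF$ be a set of bijections between subsets of $K$. Let $\gamma$ be a law on $G^K$ with $\|\phi\gamma_L-\gamma_{L'}\|\le\eps$ for all $\phi:L\to L'$ in $\cF$. Then there is a signed measure $\gamma'$ with $\phi\gamma'_L=\gamma'_{L'}$ for all these $\phi$ and $\|\gamma'-\gamma\|\le c\eps$, where $c$ depends only on $|K|$.
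\end{lemma}

\begin{proof}
Add all identity maps to $\cF$, and close it under restriction, inversion and composition. Every resulting map is a composition of restrictions of the original maps and their inverses. The length of a shortest such composition is at most the number of bijections between subsets of $K$. Hence the hypothesis persists with $c_1\eps$ in place of $\eps$, where $c_1$ depends only on $|K|$.

Fix $o\in G$, and let $\rho_k$ be the operator on measures that moves coordinate $k$ to $o$. Put $h_L=\prod_{k\in L}(1-\rho_k)\gamma_L$. Summing out any one coordinate of $h_L$ gives zero. Expanding $\prod_{k\in K}((1-\rho_k)+\rho_k)$ yields
\[
\gamma=\sum_{L\subset K}h_L\otimes\delta_o^{K\setminus L}.
\]
Let $h_L'$ be the average of $\phi h_M$ over all maps $\phi:M\to L$ in $\cF$, with $M$ arbitrary. Then $\|h'_L-h_L\|\le2^{|K|}c_1\eps$. For $\psi:L\to L'$ in $\cF$ we have $\psi h'_L=h'_{L'}$, because composition with $\psi$ is a bijection from the maps onto $L$ to the maps onto $L'$.

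Now put $\gamma'=\sum_L h'_L\otimes\delta_o^{K\setminus L}$. Its marginals are $\gamma'_L=\sum_{M\subset L}h'_M\otimes\delta_o^{L\setminus M}$. They satisfy the required identities, since $\cF$ is closed under restriction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $(Z,Z^*)$ satisfy the condition, let $Q$ be the law of its long pattern, and fix a step. Lemma \ref{lem:eq} gives $Q[R](f)=Q[S](f)$ for $T$-neutral $f$. If $E$ is a $T$-orthant event and $z_I$ is fixed, then $\{z_T:\Pi(z)\in E\}$ is empty or an orthant. Conditioning on $Z[R]_I$ therefore gives $Q[R](E)\le Q[S](E)$. So $Q$ is admissible, and it is balanced if the pair is stationary.

For the converses in (i) and (ii), let $Q$ be admissible, and balanced in case (ii). We first realize $Q$ by a law that almost satisfies the condition, and then repair this law. Let $m\in\mathbb N$ and $\eps=1/m$. All constants in $\mathcal O(\eps)$ depend only on $d$.

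\smallskip
\emph{Part 1: an approximate realization.}
Let $U,V$ be independent copies of the sequence in Lemma \ref{lem:hide} with $n=(d+1)(md+1)$, and put $G=\{1,\dots,N\}$. Let $(\xi,\eta)$ have law $Q$ and be independent of $(U,V)$. Define $\gamma$ as the law on $G^{4d}$ of
\[
(X_1,X_1^*,\dots,X_d,X_d^*)=(U_{\xi_1},\dots,U_{\xi_{2d}}),\qquad
(Y_1,Y_1^*,\dots,Y_d,Y_d^*)=(V_{\eta_1},\dots,V_{\eta_{2d}}).
\]
Neither vector has ties, and the long pattern has law $Q$. We write $\gamma[S]$ for the image of $\gamma$ under $(z,z^*)\mapsto z[S]$.

If two tuples of distinct indices have the same pattern, then the laws of the corresponding tuples of entries of $U$ differ by at most $\eps$. The same holds for $V$. Hence every marginal of $\gamma$ is within $2\eps$ of a law that depends only on the joint law of the $x$-pattern and the $y$-pattern of the retained coordinates. Since $\cC_T$ contains each $T$-neutral function together with its negative, \eqref{eq:eq} holds under $\gamma$ up to an error $4\eps$. In case (ii), the same is true for
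\begin{equation}\label{eq:shift}
(Z_j,Z_j^*)_{1\le j\le d-1}\eqd(Z_j,Z_j^*)_{2\le j\le d}.
\end{equation}

\smallskip
\emph{Part 2: the inequalities almost hold.}
Fix a step and a set $W=\{z:z_T\in O(z_I)\}$, where the $O(z_I)$ are arbitrary lower orthants. We claim that
\begin{equation}\label{eq:approx}
\gamma[R](W)-\gamma[S](W)\le(2d+4)\eps.
\end{equation}
The same proof applies to upper orthants.

Choose $k=|I|$ indices in $\{1,\dots,n\}$, called anchors, so that each of the $k+1$ gaps before, between and after them contains $m$ disjoint blocks of $d$ consecutive indices. In each gap, number these blocks $1,\dots,m$. For $\pi\in S_d$ and $l\le m$, choose a $d$-tuple $e_l(\pi)$ of distinct indices with pattern $\pi$, whose entries at the times in $I$ are the anchors and whose other entries lie in blocks numbered $l$. Let $\zeta_l(\pi,\sigma)=(U_{e_l(\pi)},V_{e_l(\sigma)})$, and consider the random set
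\[
E_l=\{(\pi,\sigma):\zeta_l(\pi,\sigma)\in W\}.
\]
As in Part 1, $\gamma[R](W)$ differs from the expectation of $Q[R](E_l)$ by at most $2\eps$, and likewise for $S$.

Now fix $U$, $V$ and a class $\Sigma_{\alpha\beta}=\{\pi|_I=\alpha,\ \sigma|_I=\beta\}$. On this class, the $I$-part of $\zeta_l(\pi,\sigma)$ depends neither on $(\pi,\sigma)$ nor on $l$. Thus a single orthant decides membership in $E_l$, and it imposes at most $2d$ upper bounds. As $U$ and $V$ are increasing, each of these is an upper bound on an index, and it splits at most one block. So for all but at most $2d$ values of $l$, no block numbered $l$ is split.

For such $l$, the bound on $x_j$ says that the $j$-th entry of $e_l(\pi)$ lies in one of the first $r$ gaps, for some $0\le r\le k+1$. This is impossible for $r=0$ and vacuous for $r=k+1$. Otherwise it means $\pi_j<\pi_i$, where $i\in I$ has rank $r$ in $\alpha$. The same holds for $y_j$. Hence $E_l\cap\Sigma_{\alpha\beta}$ is empty or a $T$-orthant event, and admissibility gives
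\[
\frac1m\sum_{l=1}^m(Q[R]-Q[S])(E_l\cap\Sigma_{\alpha\beta})\le\frac{2d}{m}\,Q[R](\Sigma_{\alpha\beta}).
\]
Summing over $\alpha,\beta$ and taking expectations proves \eqref{eq:approx}.

\smallskip
\emph{Part 3: repairing the equalities.}
By Lemma \ref{lem:fix}, there is a signed measure $\gamma'$ with $\|\gamma'-\gamma\|=\mathcal O(\eps)$ that satisfies all identities \eqref{eq:eq} exactly, and in case (ii) also \eqref{eq:shift}. Its negative part $(\gamma')^-$ has mass $\mathcal O(\eps)$. Let $\Theta$ be the finite group generated by the permutations of the time points and the swaps $z_j\leftrightarrow z_j^*$. Let $\mu$ be the uniform law on $G^{4d}$, and put
\[
\gamma''=\gamma'+\sum_{\theta\in\Theta}\theta(\gamma')^-+\eps\mu .
\]
The added measure is $\Theta$-invariant, so it satisfies \eqref{eq:eq} and \eqref{eq:shift}. Thus $\gamma''$ is a positive measure with full support, it satisfies the same identities as $\gamma'$, and $\|\gamma''-\gamma\|=\mathcal O(\eps)$.

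\smallskip
\emph{Part 4: repairing the inequalities.}
For a step and $z_I\in G^{2|I|}$, define the deficit
\[
\Delta(z_I)=\max_O\ (\gamma''[R]-\gamma''[S])(\{z_I\}\times O)\ \ge0,
\]
where $O$ runs through all orthants. Apply \eqref{eq:approx} once to maximizing lower orthants and once to maximizing upper orthants. This gives $\sum_{z_I}\Delta(z_I)=\mathcal O(\eps)$.

We define a law $\kappa_{z_I}$ that produces a surplus at $z_I$. Choose $(j,j')$ uniformly among the pairs in $T^2$ for which $\{j\}$ and $\{j'\}$ are linked. Put $Z_I=Z_I^*=z_I$. Let the other $4|T|$ coordinates be independent and uniform on $\{1,N\}$, except that $Y^*_{j'}=X^*_j$. By (F1)--(F3), this law satisfies the condition.

Consider an orthant $O$ that meets $G^{2|T|}$. Let $A$ and $B$ be the sets of times at which it excludes some value in $G$ of the $x$-coordinate and of the $y$-coordinate, respectively. If $A,B$ are unlinked, then $O$ causes no deficit, by \eqref{eq:eq}. Suppose they are linked. Each of the restrictions retains exactly one of the values $1$ and $N$. Hence, under $\kappa_{z_I}$, the event $Z_T\in O$ has probability $2^{-|A|-|B|}$. Given $(j,j')$, the event $Z^*_T\in O$ has twice this probability if $(j,j')\in A\times B$, and the same probability otherwise. Therefore
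\[
(\kappa_{z_I}[S]-\kappa_{z_I}[R])(\{z_I\}\times O)\ge d^{-2}4^{-d}.
\]

For every step and every $z_I$, add to $\gamma''$ the images of $d^24^d\Delta(z_I)\kappa_{z_I}$ under all permutations of the time points. The added mass is $\mathcal O(\eps)$. This removes all deficits and creates no new ones, since every summand satisfies the condition. The identities \eqref{eq:eq} are kept by Lemma \ref{lem:eq}, and in case (ii) the identity \eqref{eq:shift} is kept by permutation invariance. After normalization, we have a law with full support on $G^{4d}$ that satisfies the condition and lies within $\mathcal O(\eps)$ of $\gamma$.

\smallskip
\emph{Part 5: densities and exact realization.}
Add to $Z$ and to $Z^*$ the same independent noise, uniform on $]0,1[^{2d}$. The condition is preserved by (F1), and both vectors now have densities. Strict inequalities between integer coordinates are unaffected. Hence $(P,P^*)$ is within $\mathcal O(\eps)$ of $(Q[\emptyset],Q[J])$.

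In case (ii), a law with full support that satisfies \eqref{eq:shift} is the law of $d$ consecutive terms of a stationary Markov chain of order $d-1$ on $G^4$ with positive transition probabilities. This chain is mixing, and remains so after adding i.i.d.\ noise.

Consider all pairs $(P,P^*)$ obtained by adding such noise to a law that has full support on some $\{1,\dots,N\}^{4d}$ and satisfies the condition, as well as \eqref{eq:shift} in case (ii). By (F1), they form a convex set. We have shown that its closure is $\cP$, or $\cP^{\rm st}$ in case (ii). A convex set contains the relative interior of its closure. This proves (i) and (ii).

\smallskip
\emph{Part 6: proof of (iii) and (iv).}
By (i), the condition implies $P(v)\le P^*(w)$ if and only if $Q[\emptyset](v)\le Q[J](w)$ for all admissible $Q$. Admissibility is a finite system of homogeneous linear inequalities for the nonnegative vector $Q$. So Farkas' lemma gives \eqref{eq:cert}.

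If \eqref{eq:cert} has no solution, then $Q[\emptyset](v)>Q[J](w)$ for some admissible $Q$. The average of $Q$ over all permutations of the time points is admissible and balanced. For invariant $v,w$, it satisfies the same strict inequality. So do nearby points in the relative interior of $\cP^{\rm st}$, and (ii) applies.
\end{proof}

\section{Classification of monotone statistics}\label{sec:appl}

We begin with condition (a). Call a function $\ell$ on $\Sigma$ \emph{decreasing} if (a) implies $P^*(\ell)\le P(\ell)$, and \emph{increasing} if $-\ell$ is decreasing.

\begin{example}\label{ex:star}
Let $J$ be the disjoint union of nonempty sets $I$ and $T$. For $H_1,H_2\subset T\times I$ put
\[
E=\{\pi_j<\pi_i\text{ for all }(j,i)\in H_1,\ \ \sigma_j<\sigma_i\text{ for all }(j,i)\in H_2\}.
\]
Once the patterns on $I$ are fixed, only the smallest bound on each $\pi_j$ and $\sigma_j$ matters. Thus $E$ is a disjoint union of $T$-orthant events. In the same way, it is a disjoint union of $I$-orthant events. Hence $Q[\emptyset](E)\le Q[T](E)\le Q[J](E)$ for admissible $Q$, and $1_E$ is increasing.

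Summing such indicators with $|I|=1$ or $|T|=1$, we see that the number $M_c$ of concordant pairs is increasing, and so are
\[
M_{kl}=\sum_i\binom{\pi_i-1}{k}\binom{\sigma_i-1}{l},\qquad
\overline M_{kl}=\sum_i\binom{d-\pi_i}{k}\binom{d-\sigma_i}{l}.
\]
So is $M_{11}-M_c$, which counts the triples of distinct $i,j,j'$ with $\pi_j<\pi_i$ and $\sigma_{j'}<\sigma_i$. For $d=2$ we have $M_c=1_{\{\pi=\sigma\}}$, and we recover the valid part of \cite[Theorem 4.1]{SS}.
\end{example}

For order three, these examples generate all invariant monotone statistics. We regard an invariant $\ell$ as a function of $\tau\in S_3$, normalized by $\ell(123)=0$. It is determined by the five numbers
\begin{gather*}
a_1=\ell(213),\qquad a_2=\ell(132),\qquad g=\ell(231)+\ell(312)-\ell(321),\\
b_1=\ell(321)-\ell(312),\qquad b_2=\ell(321)-\ell(231).
\end{gather*}

\begin{theorem}\label{thm:three}
For $d=3$ and such $\ell$, the following are equivalent.
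\begin{enumerate}
\item[(1)] The function $\ell$ is decreasing.
\item[(2)] We have
\begin{gather}
0\le a_i\le g,\qquad b_i\ge\max(0,\,a_1+a_2-g)\qquad(i=1,2),\label{eq:eight}\\
b_1+b_2\le a_1+a_2.\label{eq:ninth}
\end{gather}
\item[(3)] The function $\ell$ is a nonnegative combination of the eight functions in Table \ref{tab}.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\caption{The eight generators. All have $g=1$, and $\inv$ counts inversions.}\label{tab}
\begin{tabular}{ccccccccc}
\toprule
&$\inv(\tau)$&$1_{\{\tau_1>\tau_3\}}$&$1_{\{\tau_1\ne1\}}$&$\tau^{-1}_1-1$&$\tau_1-1$&$1_{\{\tau_3\ne3\}}$&$3-\tau_3$&$3-\tau^{-1}_3$\\
\midrule
$a_1$&1&0&1&1&1&0&0&0\\
$a_2$&1&0&0&0&0&1&1&1\\
$b_1$&1&0&0&1&0&0&1&0\\
$b_2$&1&0&0&0&1&0&0&1\\
\bottomrule
\end{tabular}
\end{table}

To construct admissible laws we use the following notation. For $S\subset J$, map $(\pi,\sigma)\in\Sigma$ to the long pattern in which $z[S]$ has pattern $(\pi,\sigma)$ and the other $d$ points lie, in a fixed order, below all points of $z[S]$ in both coordinates. Let $\nu^S$ be the image of a signed measure $\nu$ under this map. Then $\nu^S[S]=\nu$. For $S'\ne S$, the measure $\nu^S[S']$ is an image of the marginal of $\nu$ on the patterns at the times outside $S\mathbin{\triangle}S'$.

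\begin{proof}[Proof of Theorem \ref{thm:three}]
(3)$\Rightarrow$(1). In the order of the table, the eight functions are
\[
3-M_c,\quad 2-(M_{11}-M_c),\quad 1-\overline M_{22},\quad 2-\overline M_{12},\quad 2-\overline M_{21},\quad 1-M_{22},\quad 2-M_{21},\quad 2-M_{12}.
\]
They are decreasing by Example \ref{ex:star}.

(2)$\Rightarrow$(3). Subtract $\max(0,a_1+a_2-g)\inv$ and $\max(0,g-a_1-a_2)1_{\{\tau_1>\tau_3\}}$ from $\ell$. By (2), the five numbers of the remainder are nonnegative and satisfy $b_1+b_2\le a_1+a_2=g$. If now $g=0$, the remainder vanishes. Otherwise put $b_0=g-b_1-b_2$. The remainder is then the combination of the last six functions with the coefficients $a_ib_k/g$, for $i=1,2$ and $k=0,1,2$.

(1)$\Rightarrow$(2). Let $Z_2=Z_2^*$ and $Z_3=Z_3^*$ be constant, and either concordant or discordant. In these two cases, $\tau$ is given by
\[
\begin{pmatrix}123&213&312\\213&123&132\\231&132&123\end{pmatrix}
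\qquad\text{and}\qquad
\begin{pmatrix}132&231&321\\312&321&231\\321&312&213\end{pmatrix},
\]
where the row is the $x$-rank and the column the $y$-rank of the first point. For $s<s'$ and $t<t'$, let $Z_1$ be uniform on $\{(s,t'),(s',t)\}$ and, independently, $Z_1^*$ uniform on $\{(s,t),(s',t')\}$. Condition (a) holds by (F2). So in each adjacent $2\times2$ submatrix, the sum of $\ell$ over the diagonal is at most its sum over the antidiagonal. Since $\ell(231)=g+b_1$ and $\ell(312)=g+b_2$, the first matrix gives $a_i\ge0$ and $b_i\ge a_1+a_2-g$. The second gives $a_i\le g$ and $b_i\ge0$. This is \eqref{eq:eight}.

For \eqref{eq:ninth}, define signed measures on $S_3$ and on $\Sigma$ by
\[
\lambda_k(\pi)=1_{\{\pi_k=2\}}-\tfrac13,\qquad
\nu=\sum_{k=1}^3\lambda_k\otimes\lambda_k,\qquad\text{so that}\quad \nu(\pi,\sigma)=1_{\{\tau_2=2\}}-\tfrac13 .
\]
Each $\lambda_k$ has total mass zero and is unchanged when all ranks are reversed. It therefore vanishes on every event $\{\pi_i<\pi_j\}$. Consequently, $\nu$ annihilates every function of $(\pi|_A,\sigma|_B)$ unless $A=B=J$. In particular, $\nu^S[S']=0$ for $S'\ne S$.

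Let $T=J\setminus\{i\}$. By the above, $\nu$ vanishes on all $T$-neutral functions and on all $T$-orthant events except $\{\pi_i=\sigma_i=1\}$ and $\{\pi_i=\sigma_i=3\}$. On these two, its value is a sum of squares. Hence $\nu\ge0$ on $\cC_T$.

Let $Q_0$ be the uniform law on $\Omega$. For small $c>0$,
\[
Q=Q_0+c\sum_{|S|\ge2}\nu^S
\]
is a law. The difference $Q[S]-Q[R]$ is zero for steps with $|T|=1$ and equals $c\nu$ for steps with $|T|=2$. So $Q$ is admissible, and $Q[J]-Q[\emptyset]=c\nu$. By Theorem \ref{thm:main}(i), a decreasing $\ell$ must satisfy $\nu(\ell)\le0$. Since $\nu(\ell)=2(b_1+b_2-a_1-a_2)$, this is \eqref{eq:ninth}.
\end{proof}

The inequalities \eqref{eq:eight} say that $\ell(\Pi(z))$ is submodular in each point $z_j$. For independent observations as in (F2) they are sufficient, by Tchen's theorem \cite{T} that bivariate concordance increases the expectations of supermodular functions. So \eqref{eq:ninth} is exactly the additional restriction caused by serial dependence. It has strong consequences for higher orders.

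\begin{corollary}
For $\psi:\mathbb Z\to\mathbb R$ let $D_\psi(\pi,\sigma)=\sum_j\psi(\pi_j-\sigma_j)$.
\begin{enumerate}
\item[(i)] $D_\psi$ is decreasing for every order $d$ if and only if $\psi(t)=c_2t^2+c_1t+c_0$ with $c_2\ge0$. In this case, $D_\psi$ is a constant plus a multiple of Spearman's distance $\sum_j(\pi_j-\sigma_j)^2$.
\item[(ii)] The $\ell^1$-distance $\sum_j|\pi_j-\sigma_j|$ is decreasing if and only if $d\le3$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that $D_\psi$ is decreasing for the order $d$, and let $m\in\mathbb Z$ with $|m|\le d-3$. Take a bounded pair of order three that satisfies (a). Append $|m|$ constant points far to the upper left if $m>0$, or far to the lower right if $m<0$. Append $d-3-|m|$ further constant points far to the upper right. Up to an additive constant, $D_\psi$ becomes
\[
\ell(\tau)=\sum_{r=1}^3\psi(m+r-\tau_r)-3\psi(m).
\]
By (F1), $P^*(\ell)\le P(\ell)$ for all such bounded pairs, so $\ell$ is decreasing by Theorem \ref{thm:main}(i). With $h(m)=\psi(m+1)-2\psi(m)+\psi(m-1)$, its five numbers are
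\[
a_1=a_2=h(m),\qquad g=2h(m),\qquad b_1=h(m+1),\qquad b_2=h(m-1).
\]
Theorem \ref{thm:three} gives $h(m)\ge0$ and $h(m-1)+h(m+1)\le2h(m)$.

If this holds for all $m$, then $h$ is nonnegative and concave on $\mathbb Z$, hence constant. So $\psi$ has the form stated in (i). Conversely, $\sum_j(\pi_j-\sigma_j)=0$, and Spearman's distance is a constant minus $2M_{11}$.

For $\psi(t)=|t|$ we have $h=2\cdot1_{\{0\}}$. The concavity inequality fails at $m=1$, which is allowed once $d\ge4$. For $d=3$, the five numbers with $m=0$ satisfy \eqref{eq:eight} and \eqref{eq:ninth}. For $d=2$, the distance is $2-2M_c$.
\end{proof}

Under condition (b), no choice of weights helps, and nonlinear functionals do not help either.

\begin{theorem}\label{thm:b}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] Let $\Phi$ be a continuous real function on the laws on $\Sigma$ with full support. Suppose that $\Phi(P)\le\Phi(P^*)$ whenever (b) holds and both sides are defined. Then $\Phi(P)=\Phi(P^\perp)$ for all such $P$.
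\item[(ii)] Under (b), the pair $(\OPD_d(X,Y),\OPD_d(X^*,Y^*))$ takes every value in $]-1,1[^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $\nu$ be a signed measure on $\Sigma$ whose two margins vanish. Then $\nu^J[\emptyset]=0$. In the construction of $\nu^J$, whether $\omega[T]$ lies in a given $T$-orthant event does not depend on $(\pi,\sigma)$. Under (b), a $T$-neutral function of $\omega[T]$ depends on $\pi$ alone or on $\sigma$ alone. Hence $\nu^J[T]$ vanishes on $\cC_T$.

Let $P$ have full support. Mix the uniform law on $\Omega$, with weight $\min P$, and the law of the long pattern of a suitable pair with $Z^*=Z$. This gives a law $Q$ with $Q[S]=P$ for all $S$ and $\min Q\ge\min P/|\Omega|$. Then $Q+c\nu^J$ is admissible whenever $|c|\,\|\nu\|<\min P/|\Omega|$. For these $c$ we have $(P,P+c\nu)\in\cP$, and Theorem \ref{thm:main}(i) and continuity give $\Phi(P)\le\Phi(P+c\nu)$.

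On the segment between $P$ and $P^\perp$, all point masses are bounded away from zero. So this segment can be traversed, in either direction, by finitely many such moves with $\nu=P^\perp-P$. This proves (i).

(ii) Let $d=2$, and let $P,P^*$ be any laws on $\Sigma$ with the same margins. Draw $(\pi,\sigma)$ from $P$ and $(\pi^*,\sigma^*)$ from $P^*$. Give $x_1,x_2$ the ranks $1,4$ in the order $\pi$, and give $x_1^*,x_2^*$ the ranks $2,3$ in the order $\pi^*$. Do the same for the $y$-coordinates. The resulting law $Q$ satisfies $Q[\emptyset]=Q[\{1\}]=Q[\{2\}]=P$ and $Q[J]=P^*$, so it is admissible.

Hence $\cP$ consists of all pairs with equal margins, and by Theorem \ref{thm:main}(i) all such pairs with full support are attained by bounded vectors. The law with mass $(1+r)/4$ on each coincident pair of patterns and $(1-r)/4$ on each other pair has uniform margins and $\OPD_2=r$. This proves (ii) for $d=2$. Appending constant points $(c+j,c+j)$ with large $c$ changes neither value, which proves it for all $d$.
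\end{proof}

Condition (b) includes $Z\preccurlyeq_C Z^*$. Theorem \ref{thm:b}(i) therefore also extends the counterexample of \cite[Section 3]{SS} from $\OPD_2$ to all continuous functions of the joint pattern distribution. If such a function vanishes under independence and respects concordance ordering, as the fourth and fifth axioms of \cite{GSS} require, then it is identically zero.

\begin{thebibliography}{99}

\bibitem{ABLLP} A. Abrams, E. Babson, H. Landau, Z. Landau and J. Pommersheim. Distributions of order patterns of interval maps. arXiv:1003.5561.

\bibitem{BP} C. Bandt and B. Pompe. Permutation entropy: a natural complexity measure for time series. \emph{Phys. Rev. Lett.} 88, 174102, 2002.

\bibitem{BDNS} A. Betken, H. Dehling, I. N\"u{\ss}gen and A. Schnurr. Ordinal pattern dependence as a multivariate dependence measure. \emph{J. Multivariate Anal.} 186, 104798, 2021.

\bibitem{BoP} J. Borga and R. Penaguiao. The feasible region for consecutive patterns of permutations is a cycle polytope. arXiv:1910.02233.

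\bibitem{DKL} I. Diakonikolas, D. M. Kane and S. Liu. Testing closeness of multivariate distributions via Ramsey theory. arXiv:2311.13154.

\bibitem{GSS} O. Grothe, J. Schnieders and J. Segers. Measuring association and dependence between random vectors. \emph{J. Multivariate Anal.} 123, 96--110, 2014.

\bibitem{JSC} S. K. Jakobsen, T. B. S{\o}rensen and V. Conitzer. Timeability of extensive-form games. In \emph{Innovations in Theoretical Computer Science}, 2016. Numbering as in arXiv:1502.03430.

\bibitem{S} A. Schnurr. An ordinal pattern approach to detect and to model leverage effects and dependence structures between financial time series. \emph{Statist. Papers} 55, 919--931, 2014.

\bibitem{SD} A. Schnurr and H. Dehling. Testing for structural breaks via ordinal pattern dependence. \emph{J. Amer. Statist. Assoc.} 112, 706--720, 2017.

\bibitem{SS} A. Silbernagel and A. Schnurr. Ordinal pattern dependence and multivariate measures of dependence. arXiv:2401.13007, 2024.

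\bibitem{T} A. H. Tchen. Inequalities for distributions with given marginals. \emph{Ann. Probab.} 8, 814--827, 1980.

\end{thebibliography}

\end{document}
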